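\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\T{\mathbb T}\def\dbC{\mathbb C}
\def\sX{\mathscr X}\def\sZ{\mathscr Z}\def\cM{\mathcal M}
\def\lan{\langle}\def\ran{\rangle}\def\e{\varepsilon}\def\f{\varphi}
\def\les{\leqslant}\def\ges{\geqslant}\def\deq{\triangleq}

\begin{document}

\title{\bf Resonances and Quadratic Rigidity in Linear--Convex Optimal Control without Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
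We ask when the optimal cost $V_T(x)$ of a linear system with a strongly convex $C^2$ stage cost is linear in the horizon $T$ up to a bounded remainder. We consider all initial states with finite long-run average cost, including those without a steady turnpike. Quadratic costs have a bounded remainder for every system. For real-analytic costs in state dimension at least five we prove a strong converse: if the cost is not quadratic, then every prescribed convergence rate for $V_T(x)/T$ is violated by some system and initial state. Analytic costs in lower dimensions are also classified. The proof rests on a rigidity theorem for $C^2$ costs in dimension at least five. If, at one rational frequency ratio other than $1$, the long-run cost never depends on the relative phase of two uncontrollable oscillators, then the stage cost is quadratic. Finally, for a fixed system and an integer $r\ges2$, we give an arithmetic condition on the initial state that is necessary and sufficient for all strongly convex $C^r$ costs to have a bounded remainder.

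\medskip
\noindent{\bf Key words.} Linear--convex control, long-run average cost, uncontrollable modes, resonance, rigidity, small divisors.

\medskip
\noindent{\bf MSC codes.} 49N05, 49N20, 93C05, 37A30.

\section{Introduction}

Optimal trajectories over a long horizon often join a stationary regime after a short transient and leave it just before the final time. This is the turnpike phenomenon of mathematical economics \cite{DSS}. Its counterpart for the value function says that the optimal cost over $[0,T]$ is $T$ times the stationary cost, up to a bounded error. Replacing a long horizon by an average-cost criterion then changes the cost per unit time by only $O(1/T)$.

Both statements have been studied in depth under controllability or stabilizability assumptions; see \cite{PZ,TZ,LW} and the survey \cite{TZs}. For linear--quadratic problems the bounded term is identified in \cite{EKPZ,ATZ}, and periodic data are treated in \cite{AL,TZZ}. Without controllability, the limit value may depend on the initial state \cite{QR}. Recently, Sun and Yuan \cite{SY} considered arbitrary linear systems with strongly convex costs. They showed that a steady turnpike exists exactly when the uncontrollable part of the state converges, and they proved the rate $O(1/T)$ at those initial states.

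However, the average cost stays finite on a larger set. An uncontrollable oscillator, which is the usual model of a sinusoidal disturbance, destroys the steady turnpike, but for a quadratic cost it leaves the rate $O(1/T)$ intact. One might expect strong convexity to be an adequate substitute for the quadratic structure here, as it is in \cite{SY}. We show that it is not.

Let $n,m\ges1$, $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $b\in\R^n$. The state equation is
\begin{equation}\label{state}
\dot X(t)=AX(t)+Bu(t)+b,\qquad X(0)=x.
\end{equation}
The stage cost is subject to the following standing assumption, which is (A2) in \cite{SY}.

\medskip
\noindent{\bf (A)} $f\in C^2(\R^n\times\R^m)$, and $\nabla^2f\ges\delta I_{n+m}$ everywhere for some $\delta>0$.

\medskip
\noindent{\bf Problem (LC)$_T$.} Minimize $J_T(x;u)\deq\int_0^Tf(X(t),u(t))dt$ over $u\in L^2(0,T;\R^m)$.

\medskip
Let $V_T(x)$ be the infimum, and let $\sX_b$ be the set of initial states for which the uncontrollable part of $X$ is bounded on $[0,\infty)$. Our objective is to find the costs and the initial states for which
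\begin{equation}\label{BR}
V_T(x)=T\bar V(x)+O(1)\quad\text{as }T\to\infty,\qquad\text{where }\bar V(x)\deq\lim_{T\to\infty}\frac{V_T(x)}T .
\end{equation}
The implied constant may depend on the cost, the system and $x$. The results, all under (A), are as follows.
\begin{enumerate}[(i)]
\item Section \ref{S3} shows that $\bar V(x)$ exists and is finite exactly on $\sX_b$, and that \eqref{BR} holds there for quadratic costs (Proposition \ref{P:dich} and Corollary \ref{C:easy}).
\item Section \ref{S4} treats systems with two uncontrollable oscillators, in dimension $n\ges5$. Fix any rational frequency ratio other than $1$. Then $\bar V$ is independent of the relative phase for all these systems if and only if $f$ is quadratic (Theorem \ref{T:rigid}).
\item Section \ref{S5} contains the main result (Theorem \ref{T:main}). A real-analytic cost either satisfies \eqref{BR} for all systems and all $x\in\sX_b$, or admits no convergence rate valid for all of them. The first case occurs always if $n\les3$, exactly when $\min_uf(\cdot,u)$ is a polynomial if $n=4$, and exactly when $f$ is quadratic if $n\ges5$.
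\item Section \ref{S6} fixes the system, a state $x\in\sX_b$ with basic frequencies $\omega\in\R^d$, and an integer $r\ges2$. Then \eqref{BR} holds for all $C^r$ costs if and only if $\sum_{\nu\in\Z^d\setminus\{0\}}|\nu|^{-2r}|\nu\cdot\omega|^{-2}<\infty$ (Theorem \ref{T:arith}). For $r=2$, this never happens with three independent frequencies.
\end{enumerate}

Slow convergence is known for Birkhoff averages over Liouville rotations, where an analytic observable is constructed to fit the frequency; see \cite{KLM}, and the account of an example of Yoccoz in \cite{TuZZ}. In (iii) the cost is prescribed and may be as simple as $|x|^2+u^2+u^4$. The harmonics responsible for slow convergence are then created by the optimal response itself. Result (iv) is related to the cohomological equation in finite smoothness \cite{Her,Roz}. For Diophantine vectors of index $r$, Tu, Zhang and Zhu \cite{TuZZ} obtain a bounded remainder for observables in the Besov space $B^r_{\infty,1}$ and a logarithmic one in $B^r_{\infty,\infty}$. The space $C^r$ lies strictly between these two, and our criterion covers every frequency vector.

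\section{Preliminaries}

A function is called \emph{quadratic} if it is a polynomial of degree two. The letter $K$ stands for positive constants independent of time. We write $C_b$ for the space of bounded continuous functions on $\R$ with values in a Euclidean space, and $C_b^1$ for those whose derivative is also in $C_b$. Triples $(z,u,\psi)$ with values in $\R^k\times\R^m\times\R^k$ are taken in $\sZ\deq C^1_b\times C_b\times C^1_b$. We allow $k=0$, in which case $z$ and $\psi$ are absent. The torus $\T^d=(\R/2\pi\Z)^d$ carries normalized measure, and $\hat g(\nu)$ denotes a Fourier coefficient.

In the two lemmas below, $(A_1,B_1)\in\R^{k\times k}\times\R^{k\times m}$ is a controllable pair.

\begin{lemma}\label{L:obs}
On every compact interval $I$ of length one, all absolutely continuous $z,\psi$ satisfy
\[
\max_I|z|\les K\int_I\big(|z|+|\dot z-A_1z|\big)dt,\qquad
\max_I|\psi|\les K\int_I\big(|B_1^\top\psi|+|\dot\psi+A_1^\top\psi|\big)dt .
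\]
The same $K$ serves for all pairs close to $(A_1,B_1)$.
\end{lemma}

\begin{proof}
The first bound follows from $\max_I|z|\les\int_I(|z|+|\dot z|)dt$. The second follows by variation of constants, since controllability makes $\xi\mapsto\int_0^1|B_1^\top e^{-sA_1^\top}\xi|ds$ a norm, which depends continuously on the pair.
\end{proof}

\begin{lemma}\label{L:lin}
Let $Q\in C_b$ take values in the symmetric matrices, with $Q\ges\delta_1I_{k+m}$ for some $\delta_1>0$. Then
\[
\mathcal L_Q(z,u,\psi)\deq\left(\dot z-A_1z-B_1u,\ \binom{\dot\psi+A_1^\top\psi}{B_1^\top\psi}+Q\binom zu\right)
\]
is an isomorphism from $\sZ$ onto $C_b$.
\end{lemma}

\begin{proof}
Let $\mathcal L_Q(z,u,\psi)=h=(h_1,h_2)$ and $w=(z,u)$. Then
\[
\frac d{dt}\lan\psi,z\ran=-\lan Qw,w\ran+\lan h_2,w\ran+\lan h_1,\psi\ran .
\]
Fix $t_0$ and $\gamma\in(0,1]$, and let $\|\cdot\|$ be the $L^2(\R)$ norm with weight $e^{-\gamma|t-t_0|}$. Integrating against the weight gives
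\[
\delta_1\|w\|^2\les\gamma\|\psi\|\|w\|+\|h\|(\|w\|+\|\psi\|).
\]
Lemma \ref{L:obs} gives $\|\psi\|\les K(\|w\|+\|h\|)$, with $K$ independent of $\gamma$ and $t_0$. For a fixed small $\gamma$ we obtain $\|w\|\les K\|h\|\les K\|h\|_\infty$. Lemma \ref{L:obs} now bounds $z(t_0)$ and $\psi(t_0)$, and the last $m$ equations bound $u(t_0)$. Thus $\|(z,u,\psi)\|_{\sZ}\les K\|h\|_\infty$, where $K$ depends on $Q$ only through $\delta_1$ and an upper bound for $\|Q\|_\infty$.

By the method of continuity, it remains to prove surjectivity for $Q=\delta_1I$. For any constant $Q$, eliminating $u$ leaves a system with constant coefficients whose homogeneous part has no nonzero bounded solution. Its matrix therefore has no imaginary eigenvalue, so every bounded forcing has a bounded response.
\end{proof}

\section{The long-run value}\label{S3}

Let $k$ be the dimension of the controllable subspace of $(A,B)$. Choose an orthogonal matrix $P=(P_1,P_2)$ such that the columns of $P_1$ span this subspace. Then
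\[
P^\top AP=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad P^\top B=\begin{pmatrix}B_1\\0\end{pmatrix},
\]
with $(A_{11},B_1)$ controllable. The uncontrollable part $Y\deq P_2^\top X$ solves $\dot Y=A_{22}Y+P_2^\top b$, and $\sX_b$ is the set of $x$ for which $\sup_{t\ges0}|Y(t)|<\infty$.

\begin{proposition}\label{P:dich}
Let {\rm(A)} hold. If $x\notin\sX_b$, then $V_T(x)/T\to\infty$. If $x\in\sX_b$, then
\begin{equation}\label{Y}
Y(t)=\eta(\omega t)+O(e^{-\gamma t}),
\end{equation}
where $\gamma>0$, $\omega\in\R^d$ has rationally independent entries, $2d\les n-k$, and $\eta:\T^d\to\R^{n-k}$ is both a trigonometric polynomial and an embedding.
\end{proposition}

\begin{proof}
The function $Y$ is an exponential polynomial. Unless it vanishes, $Y(t)=t^je^{\mu t}(Y_0(t)+o(1))$, where $Y_0$ is a nonzero finite sum of harmonics. If $\mu>0$, or if $\mu=0$ and $j\ges1$, then $T^{-1}\int_{T/2}^T|Y|^2dt\to\infty$. In this case $x\notin\sX_b$, and $V_T(x)/T\to\infty$ because $f(x,u)\ges\frac\delta4|x|^2-K$.

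Otherwise $x\in\sX_b$ and $Y(t)=y_0+\sum_{\lambda\ne0}y_\lambda e^{i\lambda t}+O(e^{-\gamma t})$. The $y_\lambda$ that occur in the sum are eigenvectors of $A_{22}$ for distinct eigenvalues $i\lambda$, so they are linearly independent. Let $\omega_1,\dots,\omega_d$ be a basis of the additive group generated by these $\lambda$, and write $\lambda=\nu_\lambda\cdot\omega$. The $\lambda$ come in opposite pairs, so $2d\les n-k$. The $\nu_\lambda$ generate $\Z^d$, so $\eta(\theta)\deq y_0+\sum y_\lambda e^{i\nu_\lambda\cdot\theta}$ is an injective immersion.
\end{proof}

We call $\omega$ the \emph{frequency vector} of $x$. The feasible initial states of \cite{SY} are those with $d=0$.

To describe the optimal response to $Y$, consider the driven system
\begin{equation}\label{driven}
X=Ez+y,\qquad \dot z=A_1z+B_1u+c .
\end{equation}
Its \emph{data} are a controllable pair $(A_1,B_1)$, an injective matrix $E\in\R^{n\times k}$, and inputs $(y,c)\in C_b$. For $x\in\sX_b$ and $t\ges0$, equation \eqref{state} has this form with
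\begin{equation}\label{data}
E=P_1,\quad A_1=A_{11},\quad y=P_2Y,\quad c=A_{12}Y+P_1^\top b .
\end{equation}
A \emph{bounded extremal} is a triple $(z,u,\psi)\in\sZ$ that satisfies, on all of $\R$, equation \eqref{driven} and
\begin{equation}\label{adj}
\dot\psi=-A_1^\top\psi-E^\top f_x(X,u),\qquad B_1^\top\psi+f_u(X,u)=0 .
\end{equation}
If $(\tilde X,\tilde z,\tilde u)$ solves \eqref{driven} with inputs $(\tilde y,\tilde c)$, then differentiation gives
\begin{equation}\label{dual}
\lan f_x,\tilde X\ran+\lan f_u,\tilde u\ran=-\frac d{dt}\lan\psi,\tilde z\ran+\lan f_x,\tilde y\ran+\lan\psi,\tilde c\ran ,
\end{equation}
where $f_x$ and $f_u$ are evaluated along the extremal.

\begin{proposition}\label{P:ext}
Let {\rm(A)} hold.
\begin{enumerate}[\rm(i)]
\item Each choice of data has exactly one bounded extremal.
\item If $f$ is $C^r$ with $r\ges2$ {\rm(}resp.\ real analytic{\rm)}, then the extremal is a $C^{r-1}$ {\rm(}resp.\ real-analytic{\rm)} $\sZ$-valued function of the data.
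\item If the matrices converge to admissible ones, and the inputs converge locally uniformly and are uniformly bounded, then the extremals converge locally uniformly to the extremal of the limit.
\end{enumerate}
\end{proposition}

\begin{proof}
{\it Step 1.} We derive an a priori bound. Choose $F$ with $A_1+B_1F$ stable. Let $z^0$ be the bounded solution of $\dot z^0=(A_1+B_1F)z^0+c$, and put $u^0=Fz^0$. Regard $f(Ez+y(t),u)$ as a function $L(t,w)$ of $w=(z-z^0,u-u^0)$. By convexity,
\[
\lan\nabla L(t,w),w\ran\ges L(t,w)-L(t,w')+\lan\nabla L(t,w),w'\ran .
\]
Take for $w'$ a unit vector in the direction of $\nabla L(t,w)$. Since $L\ges K^{-1}|w|^2-K$, we get
\[
D\deq|\nabla L|+|w|^2\les K+K\lan\nabla L,w\ran .
\]
Along a bounded extremal, \eqref{dual} shows that $\mathcal E\deq\lan\psi,z-z^0\ran$ satisfies $\dot{\mathcal E}=-\lan\nabla L,w\ran$. On every unit interval $I$, Lemma \ref{L:obs} gives
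\begin{equation}\label{loc}
\max_I|\psi|\les K\int_ID\,dt,\qquad\max_I|z-z^0|^2\les K\int_ID\,dt .
\end{equation}
Fix $t_0$ and put $S_j=\int_{t_0-j}^{t_0+j}D\,dt$. Estimating $\mathcal E(t_0\pm j)$ by \eqref{loc} on the adjacent outer intervals, we obtain
\[
S_j\les K_0j+K_0(S_{j+1}-S_j)^{3/2},\qquad j\ges1 .
\]
Choose an integer $j_0$ with $j_0^{2/3}\ges2K_0$. If $S_{j_0}\ges2K_0j_0$, induction gives $S_j\ges2K_0j$ and $S_{j+1}-S_j\ges j^{2/3}$ for all $j\ges j_0$. This is impossible because $D$ is bounded. Hence $S_1\les2K_0j_0$, and \eqref{loc} bounds $z$ and $\psi$. The inequality $\delta|u|\les|f_u(X,u)-f_u(X,0)|$ then bounds $u$.

These bounds are uniform for nearby matrices, for inputs in a bounded set, and for the costs
\[
f^\tau\deq\tau f+(1-\tau)\tfrac\delta2(|x|^2+|u|^2),\qquad0\les\tau\les1 .
\]

{\it Step 2.} The linearization of \eqref{driven}--\eqref{adj} at an element of $\sZ$ is an operator $\mathcal L_Q$ as in Lemma \ref{L:lin}. The difference of two bounded extremals lies in the kernel of such an operator, with $Q$ an averaged Hessian. This proves uniqueness.

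The set of $\tau$ for which $f^\tau$ has a bounded extremal contains $0$ by Lemma \ref{L:lin}, and it is open by the implicit function theorem. To see that it is closed, take extremals for $\tau_j\to\tau$. By Step 1 and the Arzel\`a--Ascoli theorem, a subsequence of $(z_j,\psi_j)$ converges locally uniformly. So does $u_j$, by \eqref{adj} and strong convexity, and the limit is a bounded extremal. This proves (i). The same compactness argument and uniqueness prove (iii).

Elements of $C_b$ have relatively compact range, so composition with $\nabla f$ is a $C^{r-1}$ (resp.\ analytic) map on $C_b$. Hence (ii) follows from the implicit function theorem.
\end{proof}

Let $W_T\deq\int_0^Tf(X,u)dt$ be the cost along the bounded extremal.

\begin{proposition}\label{P:val}
Let {\rm(A)} hold. Suppose that \eqref{state} can be written in the form \eqref{driven}, with $z(0)$ fixed and with inputs that differ from $(y,c)\in C_b$ by $O(e^{-\gamma t})$, $\gamma>0$. Then $V_T(x)=W_T+O(1)$, where $W_T$ corresponds to $(y,c)$.
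\end{proposition}

\begin{proof}
Use tildes for the difference between an admissible process and the extremal. The feedback $\tilde u=F\tilde z$ makes $(\tilde X,\tilde u)$ decay exponentially. Since $f$ is locally Lipschitz, $V_T(x)\les W_T+K$.

For an arbitrary control and $T\ges1$, put $R^2=\int_0^T(|\tilde X|^2+|\tilde u|^2)dt$. Lemma \ref{L:obs} gives $|\tilde z(T)|\les K(1+R)$. By strong convexity and \eqref{dual},
\[
J_T-W_T\ges\tfrac\delta2R^2-K(1+R),
\]
and the right side is bounded below.
\end{proof}

Now let $(y,c)(t)=\zeta(\theta+\omega t)$, where $\zeta$ is a trigonometric polynomial on $\T^d$ and $\omega\in\R^d$ is arbitrary. Regard the value of the extremal at $t=0$ as a function of $\theta$. By uniqueness and translation in time, its value at time $t$ is the same function at $\theta+\omega t$. Therefore
\begin{equation}\label{g}
W_T=\int_0^Tg(\theta+\omega t)dt,\qquad\text{with } g\in C^{r-1}(\T^d)\text{ if }f\in C^r .
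\end{equation}
In particular $W_T/T$ converges. If $\omega$ has rationally independent entries, the limit is $\hat g(0)$ for every $\theta$.

\begin{corollary}\label{C:easy}
Let {\rm(A)} hold and $x\in\sX_b$. Then $\bar V(x)$ exists and is finite. If $d\les1$, or if $f$ is quadratic, then \eqref{BR} holds.
\end{corollary}

\begin{proof}
Apply Proposition \ref{P:val} to \eqref{data}, with $Y$ replaced by $\eta(\omega t)$. If $d\les1$, the integrand in \eqref{g} is periodic. If $f$ is quadratic, eliminating $u$ from \eqref{driven}--\eqref{adj} gives a hyperbolic linear system with constant coefficients, as in Lemma \ref{L:lin}. The integrand is then a finite sum of harmonics.
\end{proof}

\section{Resonances and quadratic costs}\label{S4}

In this section $n\ges5$. We consider one controlled coordinate driven by two oscillators with frequencies $\alpha>0$ and $1$:
\begin{equation}\label{two}
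X=zv+y,\qquad\dot z=\kappa z+\lan\beta,u\ran+c,\qquad (y,c)(t)=\zeta_0+\Re\big(\zeta_1e^{i\alpha t}+\zeta_2e^{it}\big).
\end{equation}
Let $\Sigma$ be the set of parameters $\sigma=(v,\kappa,\beta,\zeta_0,\zeta_1,\zeta_2)$ with
\[
v\in\R^n\setminus\{0\},\quad\kappa\in\R,\quad\beta\in\R^m\setminus\{0\},\quad\zeta_0\in\R^{n+1},\quad\zeta_1,\zeta_2\in\dbC^{n+1},
\]
and write $\zeta_j=(y_j,c_j)$. Let $\Sigma_0$ be the open dense subset on which $v,\Re y_1,\Im y_1,\Re y_2,\Im y_2$ are linearly independent. For $\sigma\in\Sigma_0$, let $A$ be the real matrix that vanishes on the orthogonal complement of these five vectors and satisfies
\[
Av=\kappa v,\qquad Ay_1=i\alpha y_1+c_1v,\qquad Ay_2=iy_2+c_2v .
\]
With $B=v\beta^\top$, $b=c_0v-Ay_0$ and $x=y(0)$, equation \eqref{state} is exactly \eqref{two} with $z(0)=0$, and $x\in\sX_b$.

For $\sigma\in\Sigma$ put $\Lambda(\sigma,\alpha)\deq\lim_{T\to\infty}W_T/T$. On $\Sigma_0$ this equals $\bar V(x)$. Let $\sigma^\f$ be obtained from $\sigma$ by replacing $\zeta_1$ with $e^{i\f}\zeta_1$. This phase shift moves the initial state and leaves $(A,B,b)$ unchanged. We call $\alpha$ \emph{silent} if
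\begin{equation}\label{silent}
\Lambda(\sigma^\f,\alpha)=\Lambda(\sigma,\alpha),\qquad\forall\sigma\in\Sigma_0,\ \f\in\R .
\end{equation}
By \eqref{g}, every irrational $\alpha$ is silent.

For the rest of this section let $\alpha=p/q$ with $p,q$ coprime positive integers. Let $\cM$ be the mean over $[0,2\pi q]$, and put
\[
s_\f(t)\deq\cos(\alpha t+\f)+\cos t .
\]

\begin{lemma}\label{L:test}
Let $G\in C(\R^l)$. If $\cM G(a+s_\f\xi)$ is independent of $\f$ for all $a,\xi\in\R^l$, then $G$ is a polynomial of degree less than $N\deq p+q$.
\end{lemma}

\begin{proof}
The hypothesis is preserved by mollification and the conclusion by locally uniform limits, so we may take $G$ smooth. Replace $\xi$ by $\e\xi$ and differentiate $N$ times at $\e=0$. It follows that $\partial_\xi^NG(a)\,\cM(s_\f^N)$ is independent of $\f$. The expansion of $s_\f^N$ in exponentials has positive coefficients and contains $(e^{i(\alpha t+\f)})^q(e^{-it})^p=e^{iq\f}$. Thus $\cM(s_\f^N)$ is not constant, and $\partial^N_\xi G=0$ for all $\xi$.
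\end{proof}

The bounded extremal of \eqref{two} is $2\pi q$-periodic by uniqueness. Hence $\Lambda(\cdot,\alpha)=W_{2\pi q}/(2\pi q)$ is continuous on $\Sigma$, and \eqref{silent}, if true, extends to all $\sigma\in\Sigma$. By convexity and \eqref{dual}, the extremal minimizes the mean cost among continuous $2\pi q$-periodic pairs $(z,u)$ that satisfy \eqref{two}. Consequently, if $\alpha$ is silent and $(y,c)=\zeta_0+s_\f\xi$ with $\xi\in\R^{n+1}$, then
\begin{equation}\label{Leps}
\Lambda_\e(\f)\deq\min\big\{\cM f(y+zv,u):\ \e\dot z=\kappa z+\lan\beta,u\ran+c,\ (z,u)\text{ is $2\pi q$-periodic}\big\}
\end{equation}
is independent of $\f$ for every $\e>0$. The next two lemmas exploit the limits $\e\to0$ and $\e\to\infty$.

\begin{lemma}\label{L:fast}
Let {\rm(A)} hold and let $\alpha=p/q$ be silent. For all $v\ne0$, $\kappa\in\R$ and $\beta\ne0$, the function
\[
G(y,c)\deq\min\big\{f(y+zv,u):\ z\in\R,\ u\in\R^m,\ \kappa z+\lan\beta,u\ran+c=0\big\}
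\]
is a polynomial on $\R^{n+1}$.
\end{lemma}

\begin{proof}
The minimizer $(z^*,u^*)$ and its multiplier $\lambda$ satisfy $\lan v,f_x\ran=-\lambda\kappa$ and $f_u=-\lambda\beta$. By (A) and the implicit function theorem, they are $C^1$ functions of $(y,c)$. Evaluate them along $(y,c)=\zeta_0+s_\f\xi$. The pair $(z^*,u^*+\e\dot z^*\beta/|\beta|^2)$ is admissible in \eqref{Leps}, so $\Lambda_\e(\f)\les\cM G(y,c)+K\e$ for $\e\les1$.

Conversely, every admissible pair satisfies
\[
f(y+zv,u)\ges G(y,c)-\e\lambda\dot z+\tfrac\delta2|v|^2(z-z^*)^2 .
\]
Since $-\cM(\lambda\dot z)=\cM(\dot\lambda z)$, completing the square gives $\Lambda_\e(\f)\ges\cM G(y,c)-K\e$. Thus $\cM G(\zeta_0+s_\f\xi)=\lim_{\e\to0}\Lambda_\e(\f)$ is independent of $\f$, and Lemma \ref{L:test} applies.
\end{proof}

\begin{lemma}\label{L:slow}
Let {\rm(A)} hold and let $\alpha=p/q$ be silent. For each $\beta\in\R^m$, the function
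\[
H(x,\beta)\deq\min_{u\in\R^m}\big[f(x,u)+\lan\beta,u\ran\big]
\]
is a polynomial in $x$.
\end{lemma}

\begin{proof}
Fix $a,\xi\in\R^n$ and $v\ne0$. Put $y_\f=a+s_\f\xi$ and
\[
\Phi_\f(\bar u)\deq\inf\big\{\cM f(y_\f,u):\ u\text{ is continuous and $2\pi q$-periodic},\ \cM u=\bar u\big\}.
\]
This function is finite. It is strongly convex, because $\cM f(y_\f,u)-\frac\delta2|\cM u|^2$ is a convex functional of $u$. Pointwise minimization gives
\begin{equation}\label{PhiH}
\min_{\bar u}\big[\Phi_\f(\bar u)+\lan\beta,\bar u\ran\big]=\cM H(y_\f,\beta).
\end{equation}
By Lemma \ref{L:test}, it suffices to show that $\Phi_\f$ does not depend on $\f$.

Fix $\f_0$ and a point $\bar u$ other than the minimizer of $\Phi_{\f_0}$. Choose $-\beta\in\partial\Phi_{\f_0}(\bar u)$, so that $\beta\ne0$. Define $u^*(t)$ by $f_u(y_{\f_0},u^*)=-\beta$. For $\f=\f_0$, both $\bar u$ and $\cM u^*$ attain the minimum in \eqref{PhiH}. Hence $\cM u^*=\bar u$ and $\cM f(y_{\f_0},u^*)=\Phi_{\f_0}(\bar u)$. Set
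\[
h(t)=\lan f_x(y_{\f_0},u^*),v\ran,\qquad\kappa=-\cM h,\qquad c=-\lan\beta,\bar u\ran,
\]
and consider \eqref{Leps} with these constants and $y=y_\f$.

Given a continuous periodic $u$ with mean $\bar u$, let $z(t)=\e^{-1}\int_0^t\lan\beta,u-\bar u\ran ds$. The pair $(z,u-\kappa z\beta/|\beta|^2)$ is admissible and tends uniformly to $(0,u)$ as $\e\to\infty$. Therefore
\begin{equation}\label{up}
\limsup_{\e\to\infty}\Lambda_\e(\f)\les\Phi_\f(\bar u),\qquad\forall\f .
\end{equation}
Next let $(z,u)$ be any admissible pair, and put $R^2=\cM(|v|^2z^2+|u-u^*|^2)$. Averaging the state equation gives $\lan\beta,\cM(u-u^*)\ran=-\kappa\cM z$. By strong convexity,
\[
\cM f(y_{\f_0}+zv,u)\ges\Phi_{\f_0}(\bar u)+\cM\big((h+\kappa)z\big)+\tfrac\delta2R^2 .
\]
The function $h+\kappa$ has a periodic primitive, so $|\cM((h+\kappa)z)|\les K\cM|\dot z|\les K\e^{-1}(1+R)$. Hence $\liminf_{\e\to\infty}\Lambda_\e(\f_0)\ges\Phi_{\f_0}(\bar u)$.

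Since $\Lambda_\e(\f_0)=\Lambda_\e(\f)$, comparison with \eqref{up} yields $\Phi_{\f_0}(\bar u)\les\Phi_\f(\bar u)$. This extends to the excluded point by continuity. Exchanging $\f_0$ and $\f$ completes the proof.
\end{proof}

\begin{theorem}\label{T:rigid}
Let {\rm(A)} hold, let $n\ges5$, and let $\alpha\ne1$ be a positive rational number. Then $\alpha$ is silent if and only if $f$ is quadratic.
\end{theorem}

\begin{proof}
Let $f$ be quadratic. The extremal then consists of a constant and two harmonics, whose amplitudes are complex-linear in $\zeta_1$ and $\zeta_2$ respectively. As $\alpha\ne1$, the cross terms in the cost have mean zero. So $\zeta_1$ enters $\Lambda$ only through a Hermitian form, and \eqref{silent} holds.

Conversely, suppose that $\alpha$ is silent.

{\it Step 1.} We show that a linear feedback separates the variables. The Hessian of $H(x,\cdot)$ is $-f_{uu}^{-1}$, which is bounded uniformly in $x$. By Lemma \ref{L:slow}, each second difference
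\[
H(x,\beta+\beta')+H(x,\beta-\beta')-2H(x,\beta)
\]
is thus a bounded polynomial in $x$, hence a constant. It follows that $H(x,\cdot)-H(0,\cdot)$ is affine:
\[
H(x,\beta)=H(0,\beta)+\phi(x)+\lan\beta,S(x)\ran .
\]
The left side is convex in $x$ for every $\beta$. Letting $\beta$ tend to infinity in both directions along each axis, we see that each component of $S$ is convex and concave. Since $S(0)=0$, the map $S$ is linear. Convex duality now gives
\[
f(x,u)=\max_\beta\big[H(x,\beta)-\lan\beta,u\ran\big]=\phi(x)+f(0,u-Sx).
\]
If $(x_*,u_*)$ is the minimizer of $f$, we may therefore write
\begin{equation}\label{split}
f(x_*+x,\,u_*+Sx+u)=f(x_*,u_*)+f_1(x)+f_2(u),
\end{equation}
where $f_1,f_2$ are $C^2$, strongly convex, nonnegative, and zero at the origin.

{\it Step 2.} Fix $v\ne0$ and $\beta\ne0$. For $\kappa,\tau\in\R$ define
\[
\chi_\kappa(\tau)\deq\min\big\{f_1(zv)+f_2(u):\ \kappa z+\lan\beta,u\ran=\tau\big\}=\min_z\big[f_1(zv)+\chi_0(\tau-\kappa z)\big].
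\]
Apply Lemma \ref{L:fast} with $\kappa-\lan\beta,Sv\ran$ in place of $\kappa$, at $y=x_*$ and $c=-\tau-\lan\beta,u_*\ran$. By \eqref{split}, every $\chi_\kappa$ is a polynomial. Let $\ell\ges2$ be the degree of $\chi_0$. Since $0\les\chi_\kappa\les\chi_0$, every $\chi_\kappa$ has degree at most $\ell$.

Fix $\tau$ and let $\kappa\to0$. The minimizing $z$ satisfies
\[
\tfrac\delta2|v|^2z^2\les f_1(zv)\les\chi_0(\tau)-\chi_0(\tau-\kappa z)\les\kappa z\chi_0'(\tau),
\]
so $z=O(\kappa)$. In this range, with $\mu=\lan\nabla^2f_1(0)v,v\ran>0$, the function being minimized equals $\chi_0(\tau)+\frac\mu2z^2-\kappa z\chi_0'(\tau)+o(\kappa^2)$. Hence
\[
\lim_{\kappa\to0}\frac{\chi_0(\tau)-\chi_\kappa(\tau)}{\kappa^2}=\frac{\chi_0'(\tau)^2}{2\mu}.
\]
A pointwise limit of polynomials of degree at most $\ell$ has degree at most $\ell$. Thus $2(\ell-1)\les\ell$, that is, $\ell=2$. Both $\chi_0$ and $\chi_1$ are then positive multiples of $\tau^2$.

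{\it Step 3.} Write $f_v(z)=f_1(zv)$. The Legendre transforms satisfy
\[
\chi_0^*(s)=f_2^*(s\beta),\qquad\chi_1^*=f_v^*+\chi_0^* .
\]
By Step 2, and since $v$ and $\beta$ are arbitrary, $f_2^*$ and all the $f_v^*$ are homogeneous of degree two. So are $f_2$ and $f_1$. Being $C^2$ at the origin, they are quadratic forms, and $f$ is quadratic by \eqref{split}.
\end{proof}

\begin{remark}
Let $f$ be non-quadratic and let $\alpha_0\ne1$ be a positive rational. Choose $\sigma\in\Sigma_0$ and $\f$ that violate \eqref{silent} at $\alpha_0$. The functions $\Lambda(\sigma,\cdot)$ and $\Lambda(\sigma^\f,\cdot)$ agree at all irrational points, so at least one of them is discontinuous at $\alpha_0$. Thus every such ratio is a discontinuity of the long-run cost for some system.
\end{remark}

\section{Costs with a universal convergence rate}\label{S5}

By a \emph{rate} we mean a positive nonincreasing function $\rho$ on $[1,\infty)$ that tends to zero. Put $f_0(x)\deq\min_uf(x,u)$.

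\begin{theorem}\label{T:main}
Let $f$ be real analytic and satisfy {\rm(A)}. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item Estimate \eqref{BR} holds for every $(A,B,b)$ and every $x\in\sX_b$.
\item There is a rate $\rho$ such that $V_T(x)/T-\bar V(x)=O(\rho(T))$ for every $(A,B,b)$ and every $x\in\sX_b$, with a constant that may depend on $(A,B,b,x)$.
\item Either $n\les3$; or $n=4$ and $f_0$ is a polynomial; or $n\ges5$ and $f$ is quadratic.
\end{enumerate}
Moreover, if $n\ges5$ and $f$ is not quadratic, then for each rate $\rho$ the systems \eqref{two} satisfy
\begin{equation}\label{slow}
\limsup_{T\to\infty}\frac{|V_T(x)/T-\bar V(x)|}{\rho(T)}=\infty
\end{equation}
for a residual set of $(\sigma,\alpha)\in\Sigma_0\times(0,\infty)$.
\end{theorem}

\begin{proof}
{\it Step 1.} Clearly (i) implies (ii). Assume (iii). By Corollary \ref{C:easy} and the inequality $2d\les n-k$, the only case of (i) left to check is $n=4$, $d=2$, $k=0$. There $g=f_0(P_2\eta)$ in \eqref{g} is a trigonometric polynomial, so \eqref{BR} holds.

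{\it Step 2.} We prove the last assertion, which also gives (ii)$\Rightarrow$(iii) for $n\ges5$. Enlarging $\rho$, we may assume $\rho(T)\ges1/T$. For $j\ges1$, let $\mathscr F_j$ be the set of $(\sigma,\alpha)\in\Sigma_0\times(0,\infty)$ such that
\[
\Big|\frac{W_T}T-\frac{W_{T'}}{T'}\Big|\les j\rho(T),\qquad\forall\,T'\ges T\ges1 .
\]
These sets are relatively closed by Proposition \ref{P:ext}(iii). By Proposition \ref{P:val}, their union contains every point at which \eqref{slow} fails. It suffices to show that they have empty interior.

Suppose that $\mathscr F_j$ contains a nonempty open set $O\times I$. There $W_T/T$ converges uniformly, so $\Lambda$ is continuous. Choose a nonempty open set $O'$ and $\f_0>0$ such that $\sigma^\f\in O$ whenever $\sigma\in O'$ and $|\f|<\f_0$. For these $\sigma$ and $\f$, the identity
\begin{equation}\label{id}
\Lambda(\sigma^\f,\alpha)=\Lambda(\sigma,\alpha)
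\end{equation}
holds for irrational $\alpha\in I$, and hence for all $\alpha\in I$.

Fix a rational $\alpha=p/q\in I\setminus\{1\}$. By Proposition \ref{P:ext}(ii), the function $\Lambda(\cdot,\alpha)=W_{2\pi q}/(2\pi q)$ is analytic on $\Sigma$. So \eqref{id} holds on a connected component of $\Sigma\times\R$. If $m\ges2$, this set is connected. If $m=1$, it has two components, exchanged by $(v,\beta,c)\mapsto(-v,-\beta,-c)$. This map amounts to $z\mapsto-z$, so it preserves $\Lambda$, and it commutes with phase shifts. In both cases $\alpha$ is silent, contrary to Theorem \ref{T:rigid}.

{\it Step 3.} Let $n=4$ and assume (ii). Consider
\[
X(t)=y_0+\Re(y_1e^{i\alpha t}+y_2e^{it}),\qquad(y_0,y_1,y_2)\in\R^4\times\dbC^4\times\dbC^4 .
\]
When the real and imaginary parts of $y_1,y_2$ form a basis, this is the trajectory of a system with $B=0$, and $V_T(x)=\int_0^Tf_0(X)dt$. Define the sets $\mathscr F_j$ for this family. By (ii) and Baire's theorem, one of them has an interior point. Since $f_0$ is analytic, the argument of Step 2 gives a rational $\alpha$ for which $\cM f_0(X)$ is invariant under phase shifts for all $(y_0,y_1,y_2)$. Take $y_1=y_2$ real. Lemma \ref{L:test} then shows that $f_0$ is a polynomial.
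\end{proof}

\begin{remark}
For $n=5$, $m=1$ and $f=|x|^2+u^2+u^4$, the cost splits as $|Y|^2+(|P_1^\top X|^2+u^2+u^4)$. The integral of $|Y|^2$ has a bounded remainder at every $x\in\sX_b$. In this example, therefore, \eqref{slow} comes entirely from the controlled part.
\end{remark}

\section{Initial states with a bounded remainder}\label{S6}

We now fix the system and the initial state and let the cost vary. The relevant condition on the frequency vector is
\begin{equation}\label{Dr}
\sum_{\nu\in\Z^d\setminus\{0\}}\frac1{|\nu|^{2r}\,|\nu\cdot\omega|^2}<\infty .
\end{equation}

Fix $\vartheta\in C^\infty(\R^d;[0,1])$ with $\vartheta(\xi)=1$ for $|\xi|\les1$ and $\vartheta(\xi)=0$ for $|\xi|\ges2$. Let $\Delta_j$ be the Fourier multiplier with symbol $\vartheta(2^{-j}\nu)-\vartheta(2^{1-j}\nu)$. We use three classical facts about trigonometric polynomials $\Theta$ on $\T^d$ with mean zero \cite{CZ,Gra}.
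\begin{enumerate}[(a)]
\item (Calder\'on--Zygmund) If a multiplier $\mathcal R$ has a symbol that is smooth away from the origin and homogeneous of degree zero, then it is of weak type $(1,1)$. In particular, $\|\mathcal R\Theta\|_{1/2}\les K\|\Theta\|_1$.
\item (Littlewood--Paley) $\|\Theta\|_4^2\les K\sum_{j\ges0}\|\Delta_j\Theta\|_4^2$.
\item (Hausdorff--Young) $\|\Theta\|_4\les\|\hat\Theta\|_{\ell^{4/3}}$.
\end{enumerate}

\begin{lemma}\label{L:HA}
Let $r\ges1$ be an integer, and let $\omega\in\R^d$ have rationally independent entries. If $\int_0^T[g(\omega t)-\hat g(0)]dt$ is bounded in $T>0$ for every $g\in C^r(\T^d)$, then \eqref{Dr} holds.
\end{lemma}

\begin{proof}
{\it Step 1.} By the uniform boundedness principle, the integrals are at most $K\max_{|\gamma|=r}\|\partial^\gamma g\|_\infty$ in absolute value. For a trigonometric polynomial $g$, averaging over $T$ gives
\[
\Big|\sum_{\nu\ne0}\frac{\hat g(\nu)}{\nu\cdot\omega}\Big|\les K\max_{|\gamma|=r}\|\partial^\gamma g\|_\infty .
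\]
By the Hahn--Banach and Riesz theorems, there are finite complex measures $\mu_\gamma$ such that
\[
a_\nu\deq\frac1{|\nu|^r\,\nu\cdot\omega}=\sum_{|\gamma|=r}\frac{\nu^\gamma}{|\nu|^r}\hat\mu_\gamma(\nu),\qquad\nu\ne0 .
\]
In particular, $(a_\nu)$ is bounded. Put $\Theta_J(\theta)=\sum_{\nu\ne0}\vartheta(2^{-J}\nu)a_\nu e^{i\nu\cdot\theta}$. The kernels $\sum_\nu\vartheta(2^{-J}\nu)e^{i\nu\cdot\theta}$ are bounded in $L^1$ by Poisson summation. Hence (a) gives $\sup_J\|\Theta_J\|_{1/2}<\infty$.

{\it Step 2.} Let $M_j\deq2^{-jr}\max_{0<|\nu|\les2^j}|\nu\cdot\omega|^{-1}$, so that $M_j\les\sup_\nu|a_\nu|$. The numbers $\nu\cdot\omega$ with $|\nu|\les2^{j+1}$, zero included, are at mutual distance at least $(2^{(j+2)r}M_{j+2})^{-1}$. Since $\sum_{l\ges1}l^{-4/3}<\infty$, it follows that
\[
\Big(\sum_{2^{j-1}\les|\nu|\les2^{j+1}}|a_\nu|^{4/3}\Big)^{3/4}\les KM_{j+2}.
\]
By (b) and (c), $\|\Theta_J\|_4^2\les K\sum_{j=0}^{J+3}M_j^2$. On the other hand,
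\[
\sum_{j=0}^JM_j^2\les\sum_{j=0}^J\ \sum_{0<|\nu|\les2^j}\frac{2^{-2jr}}{|\nu\cdot\omega|^2}\les2\sum_{0<|\nu|\les2^J}|a_\nu|^2\les2\|\Theta_J\|_2^2 .
\]
Thus $\|\Theta_J\|_4\les K(1+\|\Theta_J\|_2)$. H\"older's inequality and Step 1 now give
\[
\|\Theta_J\|_2\les\|\Theta_J\|_{1/2}^{1/7}\|\Theta_J\|_4^{6/7}\les K(1+\|\Theta_J\|_2)^{6/7}.
\]
So $\|\Theta_J\|_2$ is bounded in $J$, which is \eqref{Dr}.
\end{proof}

For a $C^r$ cost, the function $g$ in \eqref{g} is only known to be $C^{r-1}$. In the next proof, the adjoint equation recovers the missing derivative.

\begin{theorem}\label{T:arith}
Fix $(A,B,b)$, a state $x\in\sX_b$ with frequency vector $\omega\in\R^d$, and an integer $r\ges2$. Then \eqref{BR} holds for every $f\in C^r$ satisfying {\rm(A)} if and only if \eqref{Dr} holds.
\end{theorem}

\begin{proof}
For $d\les1$ both statements are true, so let $d\ges2$.

{\it Sufficiency.} As in \eqref{g}, regard the inputs and the extremal as functions of $\theta\in\T^d$. By Proposition \ref{P:ext}(ii), we may differentiate \eqref{driven} in $\theta_j$. Applying \eqref{dual} to the derivative gives
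\[
\partial_jg=-\partial_\omega h_j+G_j,\qquad h_j\deq\lan\psi,\partial_jz\ran,\qquad G_j\deq\lan f_x,\partial_jy\ran+\lan\psi,\partial_jc\ran ,
\]
where $\partial_\omega$ is the derivative along the flow. Here $h_j$ is continuous and $G_j\in C^{r-1}(\T^d)$. Take Fourier coefficients, multiply by $\nu_j$ and sum over $j$. For $\nu\ne0$ this yields
\[
\frac{\hat g(\nu)}{i\,\nu\cdot\omega}=\sum_{j=1}^d\frac{i\nu_j}{|\nu|^2}\hat h_j(\nu)-\sum_{j=1}^d\frac{\nu_j\hat G_j(\nu)}{|\nu|^2\,\nu\cdot\omega}.
\]
The first sum gives the Fourier coefficients of a continuous function, because the Green function of the Laplacian on $\T^d$ has an integrable gradient. The second is absolutely summable in $\nu$, by the Cauchy--Schwarz inequality, \eqref{Dr} and $\sum|\nu|^{2r-2}|\hat G_j(\nu)|^2<\infty$. So the left side equals $\hat U(\nu)$ for some continuous $U$. Comparing Fourier coefficients, we obtain
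\[
\int_0^Tg(\theta+\omega t)dt-T\hat g(0)=U(\theta+\omega T)-U(\theta),
\]
and \eqref{BR} follows from Proposition \ref{P:val}.

{\it Necessity.} Let $g\in C^r(\T^d)$ be any real function. Since $\eta$ in \eqref{Y} is a smooth embedding, $g=G\circ\eta$ for some compactly supported $G\in C^r(\R^{n-k})$. For small $\e>0$, the cost $|x|^2+|u|^2+\e G(P_2^\top x)$ satisfies (A). Its value function differs from the one for $\e=0$ by
\[
\e\int_0^TG(Y(t))dt=\e\int_0^Tg(\omega t)dt+O(1).
\]
Both value functions satisfy \eqref{BR}, so the hypothesis of Lemma \ref{L:HA} holds.
\end{proof}

\begin{corollary}\label{C:two}
Fix $(A,B,b)$ and $x\in\sX_b$. Estimate \eqref{BR} holds for every cost satisfying {\rm(A)} if and only if either $d\les1$, or $d=2$ and
\[
\sum_j\frac{q_{j+1}^2}{q_j^4}<\infty ,
\]
where the $q_j$ are the denominators of the continued fraction convergents of $\omega_1/\omega_2$.
\end{corollary}

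\begin{proof}
Take $r=2$ in Theorem \ref{T:arith}. If $d\ges3$, Dirichlet's theorem gives infinitely many $\nu$ with $|\nu\cdot\omega|\les K|\nu|^{-2}$, so \eqref{Dr} fails.

If $d=2$, put $\alpha=\omega_1/\omega_2$ and let $\|\cdot\|$ denote the distance to $\Z$. The terms of \eqref{Dr} with $|\nu_1\alpha+\nu_2|\ges1/2$ are summable. The sum of the others is comparable with $\sum_{q\ges1}q^{-4}\|q\alpha\|^{-2}$. We have $\|q_j\alpha\|<1/q_{j+1}$, and the points $q\alpha$ with $0\les q<q_{j+1}$ are $1/(2q_{j+1})$-separated modulo one. Hence the sum over $q_j\les q<q_{j+1}$ is comparable with $q_{j+1}^2/q_j^4$.
\end{proof}

\begin{remark}
The series in Corollary \ref{C:two} converges for almost every ratio. Thus, for rates $\rho(T)\ges1/T$, the residual set in Theorem \ref{T:main} has Lebesgue measure zero. Analyticity enters that theorem only through the continuation of \eqref{id}. We do not know whether it can be replaced by (A) alone.
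\end{remark}

\begin{remark}
Several ingredients come from earlier work. Lemma \ref{L:obs} and Proposition \ref{P:val} adapt Lemma 2.1 and Theorem 5.4 of Sun--Yuan \cite{SY}. The use of the pairing $\lan\psi,z\ran$ in convex Hamiltonian systems goes back to Rockafellar \cite{Roc}. The iteration in Proposition \ref{P:ext} is of Saint-Venant type, and quasi-periodic responses of convex Lagrangian systems were studied by Berger--Chen \cite{BC}, among others. Section \ref{S5} combines Poincar\'e's obstruction by a dense set of resonances \cite{Poi} with the category argument customary for Liouville rotations \cite{Her}; Theorem \ref{T:rigid} is what verifies the obstruction for every non-quadratic cost. The separation of small divisors in Lemma \ref{L:HA} is due to R\"ussmann \cite{Rus}. To our knowledge, the case $d=2$, $r=1$ of that lemma, in which \eqref{Dr} never holds, goes back to Y.~Meyer.
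\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AL} Z. Artstein and A. Leizarowitz, Tracking periodic signals with the overtaking criterion, {\it IEEE Trans. Automat. Control}, 30 (1985), 1123--1126.
\bibitem{ATZ} V. A\v skovi\'c, E. Tr\'elat and H. Zidani, Linear quadratic optimal control turnpike in finite and infinite dimension: two-term expansion of the value function, arXiv:2312.15938.
\bibitem{BC} M. S. Berger and Y. Y. Chen, Forced quasiperiodic and almost periodic oscillations of nonlinear Duffing equations, {\it Nonlinear Anal.}, 19 (1992), 249--257.
\bibitem{CZ} A. P. Calder\'on and A. Zygmund, Singular integrals and periodic functions, {\it Studia Math.}, 14 (1954), 249--271.
\bibitem{DSS} R. Dorfman, P. A. Samuelson and R. M. Solow, {\it Linear Programming and Economic Analysis}, McGraw-Hill, 1958.
\bibitem{EKPZ} C. Esteve, H. Kouhkouh, D. Pighin and E. Zuazua, The turnpike property and the long-time behavior of the Hamilton--Jacobi--Bellman equation for finite-dimensional LQ control problems, arXiv:2006.10430.
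\bibitem{Gra} L. Grafakos, {\it Classical Fourier Analysis}, 3rd ed., Springer, 2014.
\bibitem{Her} M. R. Herman, Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations, {\it Publ. Math. IH\'ES}, 49 (1979), 5--233.
\bibitem{KLM} S. Klein, X.-C. Liu and A. Melo, Uniform convergence rate for Birkhoff means of certain uniquely ergodic toral maps, arXiv:1906.07256.
\bibitem{LW} H. Lou and W. Wang, Turnpike properties of optimal relaxed control problems, {\it ESAIM Control Optim. Calc. Var.}, 25 (2019), 74.
\bibitem{Poi} H. Poincar\'e, {\it Les m\'ethodes nouvelles de la m\'ecanique c\'eleste}, vol. I, Gauthier-Villars, 1892.
\bibitem{PZ} A. Porretta and E. Zuazua, Long time versus steady state optimal control, {\it SIAM J. Control Optim.}, 51 (2013), 4242--4273.
\bibitem{QR} M. Quincampoix and J. Renault, On the existence of a limit value in some non expansive optimal control problems, arXiv:0904.3653.
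\bibitem{Roc} R. T. Rockafellar, Saddle points of Hamiltonian systems in convex problems of Lagrange, {\it J. Optim. Theory Appl.}, 12 (1973), 367--390.
\bibitem{Roz} A. V. Rozhdestvenskii, On the additive cohomological equation and time change for a linear flow on the torus with a Diophantine frequency vector, {\it Mat. Sb.}, 195:5 (2004), 115--156.
\bibitem{Rus} H. R\"ussmann, On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus, {\it Lecture Notes in Phys.}, 38, Springer, 1975, 598--624.
\bibitem{SY} J. Sun and L. Yuan, Partial exponential turnpike phenomenon in linear--convex optimal control, arXiv:2602.07476.
\bibitem{TZZ} E. Tr\'elat, C. Zhang and E. Zuazua, Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces, {\it SIAM J. Control Optim.}, 56 (2018), 1222--1252.
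\bibitem{TZ} E. Tr\'elat and E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control, {\it J. Differential Equations}, 258 (2015), 81--114.
\bibitem{TZs} E. Tr\'elat and E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.
\bibitem{TuZZ} S. N. T. Tu, J. Zhang and S. Zhu, Convergence rate of Birkhoff average for toral quasi-periodic rotations and applications, arXiv:2608.02489.
\end{thebibliography}

\end{document}
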